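# Cluster First, Color Later: The Price of Color-Blindness in Chromatic Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The first constant approximation for chromatic correlation clustering, due to Anava, Avigdor-Elgrabli and Gamzu, colors the nodes and then clusters them. We ask how much must be lost in the opposite order, when the partition is fixed before any edge color is seen. The best known guarantee for such a color-blind algorithm is 3, attained by the pivot algorithm.

We show that the optimal factor is within $1/7$ of 2. Our main result is a polynomial-time algorithm that reads only the uncolored graph and draws a partition whose expected cost is at most $15/7+\varepsilon$ times the optimum, for every coloring of the edges. Conversely, no color-blind algorithm guarantees a factor below $13/7$, even with unlimited time and only four colors. For deterministic algorithms with unlimited time, the optimal factor lies between 2 and $5/2$.

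## Keywords

Approximation algorithms; Edge-colored graphs; Oblivious algorithms; Sherali–Adams hierarchy

## 1. INTRODUCTION

In *correlation clustering* [4], every pair of objects is marked as similar or dissimilar, and one seeks a partition that contradicts few marks. In *chromatic correlation clustering* [6], every similar pair also has a color, which describes the type of the relation. Each cluster must then be explained by a single color.

Anava, Avigdor-Elgrabli and Gamzu [2] separated the two decisions. Their Reduce-and-Cluster framework commits each node to its most frequent incident color, and then solves an uncolored problem inside each color class. This early commitment can cost a factor of 3 even if the uncolored problem is solved exactly. Take $2m$ red cliques of $m$ nodes, mark one node in each, and join the marked nodes by a blue $K_{m,m}$. The optimum is at most $m^2$. The framework colors the marked nodes blue, so it loses $2m(m-1)$ red edges and pays at least $m^2-m$ on the $K_{m,m}$.

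It is therefore natural to reverse the order: partition first, and color the clusters afterwards. This order is forced when the links of a network are known, but their types are private, expensive to infer, or different for different applications. Klodt et al. [13] proved that the pivot algorithm of [1] is a 3-approximation when used in this way. We ask for the best factor that *any* such algorithm can attain. To our knowledge, this question has not been studied.

### 1.1 Problem definition

A *signed graph* is a complete graph on a set $V$ of $n$ nodes, whose edges are divided into positive edges $E^+$ and negative edges $E^-$. A *coloring* is a map $\chi:E^+\to L$, where $L$ is any finite set. A solution is a partition of $V$ with a color for each cluster. It pays 1 for each negative edge inside a cluster, and 1 for each positive edge that is not inside a cluster of its own color. Let $\mathrm{cost}_\chi(P)$ be the cost of a partition $P$ when each cluster takes its most frequent edge color, and let $\mathrm{OPT}_\chi=\min_P\mathrm{cost}_\chi(P)$.

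A *color-blind $\alpha$-approximation* receives only the signed graph, and outputs a random partition $P$ such that
$$\mathbb E[\mathrm{cost}_\chi(P)]\le\alpha\cdot\mathrm{OPT}_\chi\qquad\text{for every coloring }\chi .$$
The *price of color-blindness* is the infimum of the attainable $\alpha$, with no limit on running time.

We write $\mathrm{cut}(P)$ for the number of positive edges between clusters, and $\mathrm{neg}(P)$ for the number of negative edges inside clusters. The uncolored cost is $\mathrm{cc}(P)=\mathrm{cut}(P)+\mathrm{neg}(P)$.

### 1.2 Our results

- We give a color-blind $(15/7+\varepsilon)$-approximation that runs in time $n^{O(1/\varepsilon^2)}$ (Theorem 2.7). This improves the factor 3 of [13].
- We prove that the price of color-blindness is at least $13/7$ (Theorem 3.1). A factor of $18/11+\varepsilon$ is attainable in polynomial time when the colors are visible [14], so no amount of computation makes up for not seeing them.
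- Every signed graph has a single partition that is within $5/2$ of optimal for all colorings (Theorem 2.2). No constant below 2 has this property (Theorem 3.2).

Thus the price lies between $1.857$ and $2.143$. We do not determine its exact value.

### 1.3 Related work

Bonchi et al. [6] introduced the chromatic problem. Anava et al. [2] turned any $\alpha$-approximation for correlation clustering into a $(3\alpha+2)$-approximation, and also gave an LP-based 4-approximation. The ratio then fell to 3 [13], 2.5 [16], 2.15 [11] and $18/11+\varepsilon$ [14]. Among these algorithms, only that of [13] is color-blind. For the uncolored problem, the cluster LP has led to ratios of $1.485+\varepsilon$ [7], $1.3865+\varepsilon$ [12], and slightly below $4/3$ [3].

Our rounding is assembled from known components. Pivoting and triangle-by-triangle analysis come from [1], and favoring short positive edges from [9]. Cohen-Addad, Lee and Newman [10] correlated the pivot's positive neighbors through the Sherali–Adams hierarchy, using the conditioning technique of [5, 15]. A threshold shared by these neighbors appears in [3]. We convert the rounding into an oblivious distribution by online gradient ascent [17], in the spirit of metarounding [8]. The new elements are the game to which these tools are applied, its triangle analysis, and the lower bounds. In particular, our fractional solution describes the *adversary*, and our objective depends on triples of nodes.

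## 2. ALGORITHMS

We begin with a short argument that yields the factor $5/2$, and then develop the main algorithm. Throughout, if $Q$ is the partition of an optimal solution for $\chi$, we write
$$\mathrm{OPT}_\chi=\mathrm{cc}(Q)+\mu ,$$
where $\mu$ counts the positive edges that lie inside a cluster of $Q$ but do not have its color.

### 2.1 A single partition for all colorings

LEMMA 2.1. *Every partition $P$ satisfies* $\mathrm{cost}_\chi(P)\le \mathrm{cut}(P)+\tfrac32\mathrm{neg}(P)+\tfrac32\mathrm{cut}(Q)+\mu$.

PROOF. The partition $Q$ divides a cluster $C$ of $P$ into cells of sizes $a_1\ge a_2\ge\cdots$. Give $C$ the color that the optimal solution gives to the largest cell. A positive edge in $C$ of another color is of one of three kinds. It lies in the largest cell and is counted by $\mu$, or it joins two cells and is counted by $\mathrm{cut}(Q)$, or it lies in a smaller cell.

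There are at most $\sum_{i\ge2}a_i^2/2\le\sum_{i\ge2}a_1a_i/2$ edges of the last kind. This is at most half the number of pairs that join two cells, and each such pair is counted by $\mathrm{cut}(Q)$ or by $\mathrm{neg}(P)$. Summing over $C$ and adding $\mathrm{cc}(P)$ gives the claim. □

THEOREM 2.2. *A partition $P$ that minimizes $\mathrm{cut}(P)+\frac32\mathrm{neg}(P)$ satisfies $\mathrm{cost}_\chi(P)\le\frac52\mathrm{OPT}_\chi$ for every $\chi$.*

PROOF. By minimality, the bound of Lemma 2.1 is at most $\frac52\mathrm{cut}(Q)+\frac32\mathrm{neg}(Q)+\mu$. □

Theorem 2.2 needs an exact minimizer. With an $\alpha$-approximate correlation clustering, Lemma 2.1 gives the factor $3(\alpha+1)/2$, which is never below 3. An efficient algorithm requires another approach.

### 2.2 An improved approximation by rounding the adversary

A *pivoted partition* has a designated pivot in each cluster. We intend each cluster to inherit the color that the unknown optimal solution gives to its pivot. Given a pivoted partition $P$ and a partition $Q$, call a positive edge $vw$ *safe* if $v$ and $w$ lie in one cluster of $P$, with pivot $u$ say, and $u,v,w$ lie in one cluster of $Q$. Let $\Phi(P,Q)$ be $\mathrm{neg}(P)$ plus the number of positive edges that are not safe.

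OBSERVATION 2.3. *If $\alpha\ge1$ and $\mathbb E[\Phi(P,Q)]\le\alpha\cdot\mathrm{cc}(Q)$ for every partition $Q$, then $P$ is a color-blind $\alpha$-approximation.*

PROOF. Under the inherited colors, a safe edge is paid for only if it is counted by $\mu$. Hence $\mathrm{cost}_\chi(P)\le\Phi(P,Q)+\mu$. □

We relax the adversary's choice of $Q$. Fix an integer $k\ge1$. A point $y$ of the Sherali–Adams polytope $\mathcal Y$ specifies a distribution on the partitions of each set of at most $k+2$ nodes, and these distributions agree under restriction. Thus $\mathcal Y\subseteq[0,1]^D$ with $D=n^{O(k)}$, and every partition $Q$ defines a point of $\mathcal Y$.

Let $y_{uv}$ and $y_{uvw}$ be the probabilities that the listed nodes share a cluster, and let $x_{uv}=1-y_{uv}$. Both costs extend to affine functions on $\mathcal Y$. An edge $vw$ contributes $x_{vw}$ to $\mathrm{cc}(y)$ if it is positive, and $y_{vw}$ if it is negative. A positive edge $vw$ inside the cluster of pivot $u$ contributes $1-y_{uvw}$ to $\Phi(P,y)$.

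**The algorithm.** Put $\rho=15/7$, and fix a rational $\varepsilon\in(0,1]$. Algorithm 1 responds to a known point $y$. Algorithm 2 plays these responses against a simulated adversary.

**Algorithm 1** Respond$(y)$

1. Set $W\leftarrow V$, and repeat the following steps until $W$ is empty.
2. Choose a uniformly random pivot $u\in W$. Let $\Gamma(u)$ be its positive neighbors in $W$. For $v\in\Gamma(u)$, let $I_v$ indicate that $v$ is with $u$ in the local distributions of $y$.
3. Choose $j\in\{0,\dots,k-1\}$ and $v_1,\dots,v_j\in\Gamma(u)$ uniformly and independently. Sample $Z_j=(I_{v_1},\dots,I_{v_j})$ from $y$. Put each $v\in\Gamma(u)$ into a set $S$ independently with probability $\mathbb E[I_v\mid Z_j]$. (If $\Gamma(u)$ is empty, so is $S$.)
4. Let $r=0$ with probability $1/2$, and otherwise draw $r$ uniformly from $[0,2/5]$.
5. Let $C=\{u\}\cup S\cup\{v\in\Gamma(u):x_{uv}<r\}$. Add each negative neighbor $v\in W$ to $C$ independently with probability $y_{uv}$.
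6. Output $C$ with pivot $u$, and remove $C$ from $W$.

**Algorithm 2** Cluster-then-Color

1. If the positive edges form disjoint cliques, return these cliques.
2. Set $k=\lceil256/\varepsilon^2\rceil$, $\eta=\varepsilon/(32n^2)$ and $R=\lceil 2D/(\eta\varepsilon)\rceil$. Let $y^1\in\mathcal Y$ be the partition into singletons.
3. For $\ell=1,\dots,R$, draw $P_\ell\leftarrow\mathrm{Respond}(y^\ell)$ and define $f_\ell(y)=\Phi(P_\ell,y)-(\rho+\varepsilon/2)\,\mathrm{cc}(y)$. Let $y^{\ell+1}$ be the Euclidean projection of $y^\ell+\eta\nabla f_\ell$ onto $\mathcal Y$.
4. Return $P_\ell$ for a uniformly random $\ell$.

#### 2.2.1 Analysis

We first bound the error of the sampling step. The bound is proportional to the fractional cost at the pivot, so very short and very long edges need no separate treatment.

LEMMA 2.4. *Given the pivot $u$, each $v\in\Gamma(u)$ lies in $S$ with probability $y_{uv}$, and*
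$$\sum_{\{v,w\}\subseteq\Gamma(u)}\big|\Pr[v,w\in S]-y_{uvw}\big|\le\frac1{\sqrt k}\sum_{v\in\Gamma(u)}x_{uv}\sum_{w\in\Gamma(u)}y_{uw}.$$

PROOF. The first claim is immediate. For $v\ne w$, we have $y_{uvw}-\Pr[v,w\in S]=\mathbb E\,\mathrm{Cov}(I_v,I_w\mid Z_j)$.

Now let $v,w$ be independent uniform nodes of $\Gamma(u)$. For fixed $j$, put $V_j=\mathbb E\,\mathrm{Var}(I_v\mid Z_j)$. Since $I_w$ is binary, the law of total variance gives
$$V_j-V_{j+1}=\mathbb E\left[\frac{\mathrm{Cov}(I_v,I_w\mid Z_j)^2}{\mathrm{Var}(I_w\mid Z_j)}\right],$$
where $0/0=0$. Each term involves at most $k+2$ nodes, so it is well defined. The average of the left side over $j$ is at most $V_0/k$, and $V_j\le V_0$. The Cauchy–Schwarz inequality therefore gives $\mathbb E|\mathrm{Cov}(I_v,I_w\mid Z_j)|\le V_0/\sqrt k$ for random $j$.

Hence the sum in the lemma is at most $\frac{1}{2\sqrt k}\sum_{v,w\in\Gamma(u)}x_{uv}y_{uv}$. To finish, use $x_{uv}y_{uv}\le x_{uv}y_{uw}+x_{uw}y_{uv}$, which holds because $x_{uw}+y_{uw}=1$. □

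An iteration *settles* the edges within $W$ that have an endpoint in $C$. The *slack* of a settled edge is $\rho$ times its contribution to $\mathrm{cc}(y)$, minus its contribution to $\Phi(P,y)$. Other edges have slack zero.

Fix the pivot $u$ and two other nodes $v,w$. Let $o$ be the probability that at least one of them joins $C$, and $b$ the probability that both do. The expected slack of $vw$ is
$$o(\rho x_{vw}-1)+b\,y_{uvw}\ \text{ if } vw\in E^+,\qquad\quad o\rho y_{vw}-b\ \text{ if } vw\in E^-.\tag{1}$$
The *ideal slack* of a triangle is the sum of (1) over its three choices of pivot, computed as if $\Pr[v,w\in S]=y_{uvw}$ for all $v,w\in\Gamma(u)$.

LEMMA 2.5. *Every triangle has nonnegative ideal slack.*

PROOF. Number the nodes $1,2,3$. Let edge $i$ be the edge opposite node $i$, with values $x_i$ and $y_i$. In the local distribution of the triangle, let $t$ be the probability that all three nodes are together, $t_i$ the probability that only the endpoints of edge $i$ are together, and $t_0$ the probability that all are apart. Put $T=1-t$. Then $y_i=t+t_i$ and $x_i=T-t_i$, and node $i$ is alone with probability $t_0+t_i$.

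Call a positive edge $i$ *forced* if $x_i<r$. It is unforced with probability $g(x_i)$, where $g(x)=\min\{1,\frac12+\frac54x\}$. If one of its endpoints is the pivot, the other stays outside $C$ with probability $e_i=x_ig(x_i)$.

*Case I: no positive edges.* The slack is $(2\rho-1)(y_1y_2+y_1y_3+y_2y_3)-3\rho y_1y_2y_3\ge0$.

*Case II: only edge 1 is positive.* The slack is
$$(y_2+y_3)\big[(\rho-1)(1-e_1)+\rho x_1-1\big]+y_2y_3\big[2\rho e_1+1-\rho x_1+t\big].$$
The first bracket is at least $\rho-2+x_1>0$, because $e_1\le x_1$. The second is positive, because either $\rho x_1\le6/7$ or $e_1=x_1$.

*Case III: three positive edges.* Assume $x_1\le x_2\le x_3$, so that $t_3\le T/3$. Condition on $r$. If all edges are forced, the slack is
$$\sigma=\rho(x_1+x_2+x_3)-3T=\tfrac97T+\rho t_0 .$$
If exactly the $j$ shortest edges are forced, (1) gives slack $\sigma-\Lambda_j$, where
$$\begin{aligned}
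\Lambda_2&=2tx_3,\\
\Lambda_1&=2tT+(t_0+t_1)\big((\rho-1)T-\rho t_1\big),\\
\Lambda_0&=3tT+\textstyle\sum_{i=1}^3(t_0+t_i)(\rho x_i-1)\\
&=2tT-T^2-2t_0+\rho\big(T^2+t_0T+t_0^2-t_1^2-t_2^2-t_3^2\big).
\end{aligned}$$
Since $t_1((\rho-1)T-\rho t_1)\le\frac{16}{105}T^2$, we have
$$\Lambda_1,\Lambda_2\le 2tT+\tfrac15T^2+\rho t_0.\tag{2}$$

*(a) $T\ge1/2$.* The right side of (2) is at most $\frac{11}{10}T+\rho t_0\le\sigma$. It remains to consider the event that no edge is forced. Put $s=t_1+t_2+t_3\le T$. Using $t_1^2+t_2^2+t_3^2\ge s^2/3$, the slack is then
$$\begin{aligned}
3t^2+\sum_{i=1}^3(t+s-t_i)(\rho T-1-\rho t_i)&\ge3(\rho-1)tT+s\big(2\rho T-2-\rho t-\tfrac23\rho s\big)\\
&\ge s\cdot\tfrac{11T-5}{7}\ \ge\ 0 .
\end{aligned}$$

*(b) $T<1/2$.* We have $t_1^2+t_2^2\ge\frac12(T-t_0-t_3)^2\ge\frac12T^2-T(t_0+t_3)$. Therefore
$$\begin{aligned}
\Lambda_0&\le2tT+\tfrac1{14}T^2+\rho Tt_3+t_0\big(\rho(2T+t_0)-2\big)\\
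&\le 2tT+\tfrac15T^2+\tfrac95Tt_3+\rho t_0\;=\;T\big(2-\tfrac95x_3\big)+\rho t_0 ,
\end{aligned}$$
where the second inequality uses $t_3\le T/3$ and $t_0\le T<1/2$. By (2), the last expression also bounds $\Lambda_1$ and $\Lambda_2$. Some edge is unforced with probability $g(x_3)$, so the expected slack is at least
$$T\Big[\tfrac97-\big(\tfrac12+\tfrac54x_3\big)\big(2-\tfrac95x_3\big)\Big]\ge T\Big[\tfrac97-\tfrac{289}{225}\Big]\ge0 .$$

*Case IV: only edge 3 is negative.* Assume $x_1\le x_2$, and put
$$X=x_1+x_2,\qquad h=t_0+t_3=X-1+t,\qquad\kappa_i=1+(1-y_3)(1-\rho x_i)-y_3t .$$
Note that $0\le h\le x_1$. When node 3 is the pivot, both other nodes stay out with probability $h\,g(x_1)\le h$. By (1), the slack is at least
$$F=\rho(y_3+X)-3+2y_3t-h(1+\rho y_3)+e_1\kappa_2+e_2\kappa_1 .$$
Write $e_i=x_i-\delta_i$, where $\delta_i=\max\{0,\frac12x_i-\frac54x_i^2\}\le\frac1{20}$.

*(a) $X\ge1$.* Here $x_2\ge1/2$, so $\delta_2=0$ and $\kappa_2\le1$. With $Y=y_1+y_2\le1$, expanding gives
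$$F=\tfrac87Y-2\rho y_1y_2+y_3\Big[\tfrac87(2-Y)+Yt+2\rho y_1y_2-\rho t\Big]-t-\delta_1\kappa_2 .$$
Since $Y\le1$ and $y_1y_2\ge t^2$, the bracket is at least $\frac87-\frac87t+\frac{30}7t^2>1$. Using $y_3\ge t$ and $y_1y_2\le Y/4$, we obtain
$$F\ge \tfrac1{14}Y-\delta_1\ge\tfrac1{14}(1-x_1)-\delta_1 .$$
This is nonnegative because $35x^2-16x+2>0$ for all $x$.

*(b) $X<1$.* Hold $x_1,x_2$ fixed. The coefficient of $y_3$ in $F$ is at least $\rho(1-h)-X\ge\rho/2-1>0$, so we may lower $y_3$ to $t$. Then $F$ is a function of $t=\tau+h$, where $\tau=1-X$, and
$$F(t)-F(\tau)=h\Big[\tfrac87+(2-e_1-e_2)(t+\tau)-\rho t-e_1(1-\rho x_2)-e_2(1-\rho x_1)\Big].$$
We have $e_1+e_2\le1$, $x_i\ge h$ and $h\le1/2$. Hence the bracket is at least $\frac87-\frac17\tau+h-\max\{1,\rho h\}\ge0$.

It remains to bound $F(\tau)$. Put $d=(x_2-x_1)/2$. Substitution gives
$$F(\tau)=p(X)+2\rho Xd^2-X\Delta,$$
where
$$\begin{aligned}
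p(X)&=\tfrac87-4X+5X^2-\tfrac{29}{14}X^3=\tfrac1{14}+\tfrac1{14}(1-X)(29X^2-41X+15)\ge\tfrac1{14},\\
\Delta&=\delta_1(3-X-\rho x_2)+\delta_2(3-X-\rho x_1).
\end{aligned}$$
If $x_2\ge2/5$, then $\delta_2=0$ and $X\Delta\le\frac1{20}X(\frac{15}7-X)\le\frac2{35}<\frac1{14}$, so we are done.

Otherwise $X<4/5$, $\delta_1+\delta_2\le\frac12X-\frac58X^2$ and $\delta_2-\delta_1\le d$. Thus
$$\Delta=(\delta_1+\delta_2)\big(3-\tfrac{29}{14}X\big)+\rho d(\delta_2-\delta_1)\le\big(\tfrac12X-\tfrac58X^2\big)\big(3-\tfrac{29}{14}X\big)+\rho d^2 .$$
With $z=7X-4$, this yields
$$112\,F(\tau)\ge8z^2-X^3(145X-94).$$
The right side is nonnegative if $145X\le94$. If not, then $X^3<2/3$ and $145X-94\le21z-11$, and $\frac23(21z-11)\le8z^2$ holds for every real $z$. □

LEMMA 2.6. *For every $y\in\mathcal Y$, Algorithm 1 satisfies $\mathbb E[\Phi(P,y)]\le(\rho+8/\sqrt k)\,\mathrm{cc}(y)$.*

PROOF. Consider one iteration, given $W$. Let $K$ be the expected contribution of the settled edges to $\mathrm{cc}(y)$.

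Edges at the pivot $u$ have nonnegative expected slack. Indeed, a negative edge $uv$ contributes $y_{uv}$ to $\Phi$ in expectation, and a positive one contributes at most $1-y_{uv}^2\le2x_{uv}$.

The remaining terms group into triangles, whose ideal slack is nonnegative by Lemma 2.5. The marginals of $S$ are exact, so an error $\xi$ in $\Pr[v,w\in S]$ changes each of $o$ and $b$ by at most $|\xi|$. It therefore changes (1) by at most $4|\xi|$. By Lemma 2.4, the expected slack of the iteration is at least
$$-\frac4{\sqrt k}\sum_{u\in W}\Big(\sum_{v\in\Gamma(u)}x_{uv}\Big)\Big(\frac1{|W|}\sum_{w\in\Gamma(u)}y_{uw}\Big).$$
The last factor is at most $\Pr[u\in C]$, since $u$ joins a pivot $w\in\Gamma(u)$ with probability at least $y_{uw}$. Every edge at $u$ is settled when $u\in C$, so the expected slack is at least $-8K/\sqrt k$. Each edge is settled exactly once, and summing over the iterations proves the lemma. □

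THEOREM 2.7. *Algorithm 2 is a color-blind $(15/7+\varepsilon)$-approximation, and runs in time $n^{O(1/\varepsilon^2)}$.*

PROOF. If the algorithm stops in its first step, Lemma 2.1 gives the ratio $3/2$. Otherwise $\mathrm{cc}(Q)\ge1$ for every partition $Q$. Fix $Q$, and let $q\in\mathcal Y$ be its point.

The gradients of $\Phi(P_\ell,\cdot)$ and of $\mathrm{cc}$ each have at most $\binom n2$ nonzero entries, all equal to $\pm1$. Hence $\|\nabla f_\ell\|\le4n$. Projection does not increase the distance to $q$, so
$$\|y^{\ell+1}-q\|^2\le\|y^\ell-q\|^2-2\eta\big(f_\ell(q)-f_\ell(y^\ell)\big)+16\eta^2n^2 .$$
Summing over $\ell$ and using $\|y^1-q\|^2\le D$, we get
$$\frac1R\sum_\ell\big(f_\ell(q)-f_\ell(y^\ell)\big)\le\frac D{2\eta R}+8\eta n^2\le\frac\varepsilon2 .$$
Lemma 2.6 gives $\mathbb E[f_\ell(y^\ell)]\le0$. The output $P$ therefore satisfies
$$\mathbb E[\Phi(P,Q)]\le(\rho+\varepsilon/2)\,\mathrm{cc}(Q)+\varepsilon/2\le(\rho+\varepsilon)\,\mathrm{cc}(Q),$$
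and Observation 2.3 applies.

Each projection is a convex quadratic program of size $n^{O(k)}$. The projection map is piecewise affine with coefficients of size $n^{O(k)}$, so bit lengths grow only additively over the $R=n^{O(k)}$ rounds. □

The proofs of Theorems 2.2 and 2.7 apply unchanged if each positive edge has a *list* of acceptable colors. This covers data in which an edge has several categories, such as the social circles used in [2].

## 3. LOWER BOUNDS

Let $\mathrm{gain}_\chi(C)$ be the number of edges of the most frequent color in $C$, minus the number of negative edges in $C$. Then
$$\mathrm{cost}_\chi(P)=|E^+|-\sum_{C\in P}\mathrm{gain}_\chi(C).\tag{3}$$
Both constructions below leave it unclear whether the graph is one noisy community or two clean ones.

### 3.1 Randomized algorithms

THEOREM 3.1. *There is no color-blind $\alpha$-approximation with $\alpha<13/7$, even for four colors.*

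PROOF. Take eight blocks of $m$ nodes, arranged in four pairs. An edge is negative exactly when it joins the two blocks of a pair. Thus $|E^+|=28m^2-4m$. A *split* divides the blocks into two halves, each containing one block of every pair. There are eight splits.

Let $\chi_0$ be the monochromatic coloring. A single cluster shows that $\mathrm{OPT}_{\chi_0}\le4m^2$. For a split $s$, let $\chi_s$ use color 1 inside one half, color 2 inside the other, and colors 3 and 4 between the halves. The split itself shows that $\mathrm{OPT}_{\chi_s}\le12m^2$.

We choose $\chi_s$ so that, in every node set $C$, each of the colors 3 and 4 appears on at most half of the positive edges between the halves, plus $|C|\sqrt m$. A random choice fails for a given $C$ with probability at most $2e^{-8m}$, by Hoeffding's inequality. There are $2^{8m}$ sets, so a good choice exists. If $C$ has $a$ and $b$ nodes in the two halves, every color then appears in $C$ at most $\max\{a,b\}^2/2+|C|\sqrt m$ times.

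Let $\chi$ be $\chi_0$ with probability $1/3$, and otherwise $\chi_s$ for a uniformly random split $s$. Describe a cluster $C$ by the vector $z\in[0,1]^8$ of the fractions of the blocks that it contains. Let $|z|$ be the sum of the coordinates, $\nu(z)$ the sum of the four products of paired coordinates, and $M_s(z)$ the larger of the coordinate sums on the two halves of $s$. The expected gain of $C$ is at most $m^2\gamma(z)+|C|\sqrt m$, where
$$\gamma(z)=\tfrac13\Big(\tfrac12|z|^2-2\nu(z)\Big)+\tfrac23\Big(\tfrac12\mathbb E_s[M_s(z)^2]-\nu(z)\Big).$$

We claim that the sum of $\gamma$ over the clusters of any partition is at most $32/3$. The function $\gamma$ is convex in each coordinate. Hence each block in turn can be moved entirely into one cluster without decreasing the sum, and we may assume that no block is divided.

Suppose a cluster consists of $j$ complete pairs and $l$ further blocks, where $j+l\le4$. Then $M_s=j+\max\{B,l-B\}$, where $B$ is binomial with parameters $l$ and $1/2$. This gives the following values.

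| $l$ | range of $j$ | $6\gamma-8(2j+l)$ |
|---|---|---|
| 0 | $0,\dots,4$ | $6j^2-24j$ |
| 1 | $0,\dots,3$ | $6j^2-16j-5$ |
| 2 | $0,1,2$ | $6j^2-10j-7$ |
| 3 | $0,1$ | $6j^2-3j-9/2$ |
| 4 | $0$ | $0$ |

The only positive value is 1, attained at $(j,l)=(3,1)$. In that case the one remaining block forms a cluster of value $-5$. So the values sum to at most zero over any partition, and $\sum\gamma\le64/6$, as claimed.

By (3), every partition has expected cost at least $(52/3-o(1))m^2$. The expected optimum is at most $(\frac13\cdot4+\frac23\cdot12)m^2=\frac{28}3m^2$. The output of a color-blind algorithm is independent of $\chi$, so letting $m\to\infty$ gives $\alpha\ge52/28=13/7$. □

### 3.2 Deterministic algorithms

THEOREM 3.2. *There is no deterministic color-blind $\alpha$-approximation with $\alpha<2$, even for four colors.*

PROOF. Take two positive cliques $A$ and $B$ of $m$ nodes, colored 1 and 2. Make each edge between them negative, of color 3, or of color 4, uniformly and independently. As above, we can fix an outcome in which every set $C$ contains $|C\cap A||C\cap B|/3\pm|C|\sqrt m$ edges of each of these three types. Call this coloring $\chi_1$, and let $\chi_0$ be the monochromatic coloring of the same signed graph.

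Measure costs in units of $m^2$, and suppress $o(1)$ terms. Then $\mathrm{OPT}_{\chi_0}\le1/3$ and $\mathrm{OPT}_{\chi_1}\le2/3$. Suppose the $i$-th cluster of $P$ contains fractions $a_i$ of $A$ and $b_i$ of $B$. Put $\varphi(a,b)=a^2/2+b^2/2+ab/3$. By (3), the two costs of $P$ are $5/3-G_0$ and $5/3-G_1$, where
$$G_0=\sum_i\varphi(a_i,b_i),\qquad G_1=\sum_i\Big(\tfrac12\max\{a_i,b_i\}^2-\tfrac13a_ib_i\Big).$$
It suffices to show that $G_0>1$ implies $G_1\le1/3$.

Let $(a,b)$ describe a cluster containing the largest of all the fractions, which by symmetry is $a$. Since $\varphi(a_i,b_i)\le\frac23a(a_i+b_i)$, we have $1<G_0\le\frac43a$, so $a>3/4$.

Superadditivity gives $\varphi(a,b)+\varphi(1-a,1-b)\ge G_0>1$. The left side is convex, and is at most 1 at the four corners of $[\frac13,1]\times[0,\frac23]$. Hence $b>2/3$. Finally,
$$G_1\le\tfrac12a^2-\tfrac13ab+\tfrac12(1-a)^2+\tfrac12(1-b)^2 .$$
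This bound is convex, and its values at the corners of $[\frac23,1]^2$ are $\frac5{27},\frac1{18},\frac13$ and $\frac16$. Thus $G_1\le1/3$. □

## 4. CONCLUSIONS

A partition drawn without seeing any color can be within $15/7+\varepsilon$ of optimal in expectation for every coloring, and it can be drawn in polynomial time. In the worst case, this is better than committing the nodes to their most frequent colors, whichever clustering algorithm follows. A loss of $13/7$ is unavoidable. The exact price remains open. An upper bound below 2 would be of particular interest, since by Theorem 3.2 it would show that randomization is necessary.
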